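# Maintaining EF1 among Many Agents: Almost Linear Adjustments for Values with Few Bits, and Tight Contiguous Bounds for Identical Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $T$ indivisible goods that arrive one at a time and must be divided among $n$ agents so that the allocation is *envy-free up to one item (EF1)* in every round. The goal is to reassign few items. For additive valuations, earlier algorithms make $O(T^{3/2})$ or $O(mT)$ such adjustments, where $m$ bounds the number of distinct item values of an agent. We give an EF1 algorithm that makes $T^{1+o(1)}\log^6\Delta$ adjustments, where $\Delta\ge2$ bounds the ratio between two positive item values of the same agent. This bound depends on neither $n$ nor $m$, and it is $T^{1+o(1)}$ whenever values have $T^{o(1)}$ bits. For arbitrary additive valuations, $T(\log T/\varepsilon)^{O(1)}$ adjustments suffice if EF1 may be violated by $\varepsilon$ times the value of the envious agent's best own item.

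We also consider items on a line, with agent $i$ receiving the $i$-th contiguous block. For identical monotone valuations, we maintain EF1 with at most $(n-1)T$ adjustments, and we show that $(n-1)(T-n)$ can be necessary. All our algorithms are deterministic and run in polynomial time.

## 1 Introduction

Indivisible goods cannot always be divided without envy. A standard remedy is *envy-freeness up to one item (EF1)*, which tolerates envy that disappears when one item is removed from the envied bundle. For a fixed set of goods, an EF1 allocation can be found efficiently [12].

When goods arrive online and decisions are final, EF1 cannot be guaranteed [3]. He, Procaccia, Psomas and Zeng [10] therefore allow *adjustments*, that is, reassignments of earlier items. For additive valuations, they show that keeping $T$ items EF1 can require $\Omega(T)$ adjustments and that $O(T^{3/2})$ suffice. Yang [15] gives an algorithm with $O(mT)$ adjustments, where each agent has at most $m$ distinct item values. Both upper bounds are independent of the number $n$ of agents. Neither is close to linear when, for example, the values are arbitrary integers between $0$ and $T$.

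Yang also introduces a contiguous version, in which items lie on a line in order of arrival and every bundle is an interval. For identical additive valuations, he shows that an approximate form of proportionality (PROPa) takes $\Theta(nT)$ adjustments. For the stronger notion EF1, he proves an upper bound of $O(\Delta n^2T)$ when all values are positive and within a factor $\Delta$ of each other. He asks for tighter EF1 bounds in both settings.

### 1.1 Our Contributions

In the noncontiguous setting, we maintain exact EF1 for additive valuations with
$$T\cdot 2^{O(\sqrt{\log T\log\log T})}\cdot\log^6\Delta$$
adjustments (Theorem 3.1). Here $\Delta$ bounds the ratio between two positive item values of one agent, and zero values are allowed. The hidden constants are absolute, so $n$ may grow with $T$ in any way.

For rational values with $T^{o(1)}$ bits, this lowers the exponent of $T$ from $3/2$ to $1+o(1)$. The earlier bounds remain better when $m$ is very small or when $\log\Delta$ exceeds roughly $T^{1/12}$. We do not remove the dependence on $\Delta$ for exact EF1, but we do remove it when a small additive error is allowed (Theorem 3.7).

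In the contiguous setting with identical monotone valuations, we maintain EF1 while moving each item at most $n-1$ times (Theorem 4.1). This extends Yang's $O(nT)$ bound from PROPa to EF1 and beyond additive valuations. With the agents in a fixed order, as in [15], the bound is optimal up to an additive $n^2$ (Theorem 4.4).

| Setting | Earlier bound | This paper |
|---|---|---|
| Noncontiguous, additive, EF1 | $O(T^{3/2})$ [10], $O(mT)$ [15] | $T^{1+o(1)}\log^6\Delta$ |
| Noncontiguous, additive, EF1 with error $\varepsilon$ | as above | $T(\log T/\varepsilon)^{O(1)}$ |
| Contiguous, identical, EF1, upper bound | $O(\Delta n^2T)$, positive additive [15] | $(n-1)T$, monotone |
| Contiguous, identical, EF1, lower bound | $\Omega(nT)$ for large $T$ [15] | $(n-1)(T-n)$ |

### 1.2 Related Work

**Dynamic fair division.** Our noncontiguous algorithm builds on two earlier ideas. He et al. [10] keep a large main pile and a small side pile that favor the agents in opposite orders. Yang [15] stores items in layers and passes a displaced item from one layer to the next.

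Amanatidis et al. [1] study online allocation with a buffer and find envy-free matchings by setting aside the items that violate Hall's condition. We use that step twice. Huang and Teh [11] require reassignments to leave every agent at least as well off, without limiting their number. Our algorithms do not have this property.

**Subsidies and other tools.** Our price certificates are envy-eliminating subsidies [8, 9] for rescaled valuations. We also use the eating procedure of Bogomolnaia and Moulin [7] with its decomposition into matchings (see also [2]), derandomization by a potential as in [3], and periodic rebuilding [4]. Deriving short paths from expansion is a familiar technique in online matching [5].

**Fair division of contiguous blocks.** Contiguous EF1 allocations exist for identical monotone valuations [6, 14]. The offline allocation that we use is that of Misra et al. [13]. Our contribution is to show that its cut points never move left when an item is appended.

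## 2 Preliminaries

The agents are $1,\dots,n$ with $n\ge2$, and item $g_t$ arrives in round $t\le T$. Write $M_{l,r}=\{g_{l+1},\dots,g_r\}$ and $M_t=M_{0,t}$. Agent $i$ has a nonnegative valuation $v_i$, which is additive in Section 3 and monotone in Section 4. In round $t$, an algorithm outputs a partition $A^t=(A^t_1,\dots,A^t_n)$ of $M_t$ without seeing future items. Each item of $M_{t-1}$ whose owner changes counts as one *adjustment*.

**Definition 2.1 (EF1).** An allocation $A$ is *EF1* if, for all $i,j$ with $A_j\neq\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j-g)$.

For additive valuations, let $\Delta\ge2$ satisfy $v_i(g)\le\Delta v_i(h)$ whenever $v_i(h)>0$. A *dummy* is an artificial item worth $0$ to everyone. Dummies are deleted from the output, and all other items are called *real*. We write $\log$ for the binary logarithm and set $\beta=\lfloor\log n\rfloor+1$, so that $2^\beta\ge n+1$. Running times refer to rational values, or to value queries in Section 4.

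**Definition 2.2 (Priced allocation).** A partial allocation $B$ is *$Q$-priced* for additive valuations $w_1,\dots,w_n$ if there are prices $p_1,\dots,p_n\in[0,Q]$ with
$$w_i(B_j)-w_i(B_i)\le p_j-p_i\qquad\text{for all }i,j.$$

Suppose that two allocations of disjoint item sets are $Q$-priced and $Q'$-priced for the same valuations. Adding the prices shows that their union is $(Q+Q')$-priced.

## 3 Noncontiguous Setting

**Theorem 3.1.** *For any number of agents with additive valuations, there is a deterministic polynomial-time EF1 algorithm that makes at most $T\cdot2^{O(\sqrt{\log T\log\log T})}\log^6\Delta$ adjustments. It need not know $T$ or $\Delta$.*

The algorithm keeps nearly all items in a priced allocation with small prices. Envy in this part is small, and it is directed only toward bundles of higher price. The remaining items are kept in layers that favor the agents with lower prices by enough to cancel this envy.

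Sections 3.1 and 3.2 construct the two parts. Prices can only be added when they refer to the same scaling of the valuations, so Section 3.3 shows how to rescale an existing allocation by adding a few items. Section 3.4 proves the theorem.

The first $n$ items can be given to distinct agents, so we assume $T\ge\max\{n,16\}$.

### 3.1 Allocating Most Items with Little Envy

We first allocate a constant fraction of the items with envy far below the value of one item. Random matchings make small losses cancel. To deal with large losses, every agent may replace the same number of her items by nearly best ones.

**Lemma 3.2.** *Let $s\ge2$ be an integer. Suppose that $\nu$ agents have additive valuations $u_i$ with item values in $[0,1]$ on a set $X$ with $|X|\ge4\nu s^4$. We can compute disjoint bundles $Y_1,\dots,Y_\nu\subseteq X$, each of size at least $|X|/(4\nu)$, such that*
$$u_i(Y_j)-u_i(Y_i)\le\frac{2+2\ln(\nu s)}{s}\qquad\text{for all }i,j.$$

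*Proof.* Put $\delta=s^{-4}$ and repeat the following while at least $2\nu$ items remain. Let $\mathrm{top}_i$ be agent $i$'s largest value for a remaining item. Call a remaining item *good* for $i$ if she values it at least $\mathrm{top}_i-\delta$.

If some set $S$ of agents has fewer than $|S|$ good items in total, discard those items. This lowers $\mathrm{top}_i$ by more than $\delta$ for every $i\in S$. Hence at most $\nu s^4$ items are ever discarded.

Otherwise, perform a *stage*. By Hall's theorem, we can set aside a distinct good item for each agent, called her *safe item*. On the other items, run the eating procedure for one unit of time: every agent eats a favorite unfinished item at unit speed. By the Birkhoff–von Neumann theorem, the amounts eaten are the marginals of a lottery over polynomially many matchings, each covering all agents. We choose a matching $(r_1,\dots,r_\nu)$ from its support, by a rule given below, and remove its items.

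A stage uses $2\nu$ items. The number of stages is therefore at least
$$\frac{|X|-\nu s^4-2\nu}{2\nu}\ge\frac{|X|}{4\nu}\ge s^4 .$$

*Choosing the matchings.* Let $\mathrm{bot}_i$ be the least value of an item that $i$ eats in a stage. Any item in the eating procedure that she values more is eaten completely, so every matching in the support removes it. Thus her next $\mathrm{top}_i$ is at most $\mathrm{bot}_i$, and
$$\sum_{\text{stages}}(\mathrm{top}_i-\mathrm{bot}_i)\le1. \tag{1}$$
For each stage and each $\tau\in\Gamma=\{\delta,2\delta,\dots,s^2\delta\}$, define
$$\ell_{ij}=\mathrm{top}_i-\max\{u_i(r_j),\mathrm{bot}_i\},\qquad Z_{ij\tau}=\min\{\ell_{ii},\tau\}-\min\{\ell_{ij},\tau\}.$$
At every instant, $i$ weakly prefers what she eats to what $j$ eats. Hence $\mathbb E[Z_{ij\tau}]\le0$ under the lottery. Also, $|Z_{ij\tau}|\le\min\{s^{-2},\mathrm{top}_i-\mathrm{bot}_i\}$, so $|sZ_{ij\tau}|\le1/2$.

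We can therefore choose each matching so that the potential
$$\sum_{i,j,\tau}\ \prod_{\text{stages so far}}(1+sZ_{ij\tau})$$
does not increase. Its initial value is $\nu^2s^2$, and all its terms are positive. By (1), we have $\sum_{\text{stages}}s^2Z_{ij\tau}^2\le1$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, it follows that
$$\sum_{\text{stages}}Z_{ij\tau}\le\frac{1+2\ln(\nu s)}{s}\qquad\text{for all }i,j,\tau. \tag{2}$$

*Forming the bundles.* Agent $i$ takes her safe item in the $s^2$ stages with the largest $\ell_{ii}$, and she takes $r_i$ in all other stages. Let $\tau^*$ be the smallest of these $s^2$ largest values. By (1), $\tau^*\le s^{-2}$, so some $\tau\in\Gamma$ lies in $[\tau^*,\tau^*+\delta]$. With all sums taken over the stages,
$$\begin{aligned}\sum\mathrm{top}_i-u_i(Y_i)&\le s^2\delta+\sum\min\{\ell_{ii},\tau^*\}-s^2\tau^*\\&\le2s^2\delta+\sum\min\{\ell_{ii},\tau\}-s^2\tau.\end{aligned}$$
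Agent $j$ also takes only $s^2$ safe items, so
$$\sum\mathrm{top}_i-u_i(Y_j)\ge\sum\min\{\ell_{ij},\tau\}-s^2\tau.$$
Subtracting, and using (2) and $2s^2\delta\le1/s$, proves the lemma. ∎

If every agent has a spare bundle, small envy can be turned into small prices.

**Lemma 3.3.** *Suppose that there are $2n$ disjoint bundles, two designated for each agent. Suppose also that, under $w_i$, both bundles of agent $i$ are within $\gamma$ of her best bundle. We can assign one bundle to each agent so that the allocation is $\beta\gamma$-priced and each agent's bundle is within $\beta\gamma$ of her best.*

*Proof.* Take a maximum-weight matching that covers the agents. Linear programming duality gives nonnegative bundle prices, equal to zero on unmatched bundles, such that every agent's bundle maximizes her value minus the price.

Let $F(x)$ be the number of bundles with price above $x$. Let $x\ge\gamma$. A bundle with price above $x$ is matched, and both designated bundles of its owner must have price above $x-\gamma$. Hence $F(x-\gamma)\ge2F(x)$. Since $F(0)\le n<2^\beta$, we obtain $F(\beta\gamma)=0$. Both claims follow. ∎

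**Lemma 3.4.** *Let $|X|\le T$, let all item values $w_i(g)$ on $X$ lie in $[0,U]$, and let $0<\eta\le U$. We can compute an $\eta$-priced allocation of all but $n(U\log T/\eta)^{O(1)}$ items of $X$.*

*Proof.* While at least $8ns^4$ items are unallocated, apply Lemma 3.2 to them with two copies of each valuation $w_i/U$. Then allocate $n$ of the resulting bundles by Lemma 3.3.

Each repetition allocates at least an eighth of the unallocated items, so there are at most $\lceil8\ln T\rceil$ repetitions. Their union is $Q$-priced for
$$Q=\lceil8\ln T\rceil\,\beta U\,\frac{2+2\ln(2ns)}{s}.$$
This is at most $\eta$ for some $s=(U\log T/\eta)^{O(1)}$. ∎

### 3.2 Updating a Layer

In a *layer*, each agent $i$ holds one item $c_i$, possibly a dummy. Fix an order $\prec$ on the agents. Each agent $i$ gives every item a *grade* in $\{0,\dots,G\}$ that is a nondecreasing function of her value for it. The layer is *orderly* if, whenever $i\prec j$, agent $i$ grades $c_i$ at least as high as $c_j$.

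Inserting an item may set off a long chain of swaps. Choosing the swaps carefully makes the chains short on average.

**Lemma 3.5.** *We can insert an item into an orderly layer and eject one of the $n+1$ items so that:*

1. *the layer stays orderly and no agent's value decreases;*
2. *every agent weakly prefers her item to the ejected one;*
3. *the ejected item is a dummy if any of the $n+1$ items is.*

*Over any $P$ consecutive insertions, items are handed to agents $O((P+n)\log^2n+nG\log n)$ times.*

*Proof.* During an insertion, one of the $n+1$ items is *free*, initially the new one. Agent $i$ *desires* an item $h$ if $v_i(h)>v_i(c_i)$. Let $\deg(h)$ be the number of agents who desire $h$. Call $h$ *idle* if $\deg(h)=0$, and *urgent* if some agent grades it above her own item.

Draw an arc from $h$ to $c_i$ whenever $i$ desires $h$. To *shift* along a simple path that starts at the free item, give $h$ to $i$ for each arc $h\to c_i$ on the path. The last item becomes free. A shift only increases values, and it preserves orderliness if no item handed over is urgent.

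We use the potential
$$\Psi=\sum_h\ \sum_{r=1}^{\deg(h)}\frac1r,$$
where $h$ ranges over the items present. It starts at $O(n\log n)$ and grows by $O(\log n)$ when an item enters. It never grows otherwise, because no agent's value decreases.

Let $V_k$ be the set of items within distance $k$ of the free item. Repeat the following step until an item is ejected.

*Case 1: $V_\beta$ contains an idle or urgent item.* Shift along a shortest path to a nearest such item $h$. No item handed over in this shift is urgent.

If $h$ was idle, eject it, with one exception. If $h$ is real and some agent holds a dummy, give $h$ to her and eject the dummy. She values $h$ at $0$ and nobody desires $h$, so all three properties hold.

If $h$ was urgent and no longer is, the shift has raised some agent's grade. If $h$ is still urgent, give it to the first agent under $\prec$ whose grade it raises, and free her old item. The layer stays orderly.

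*Case 2: otherwise.* Since $|V_0|=1$ and $|V_\beta|\le n+1\le2^\beta$, some $k<\beta$ satisfies $|V_{k+1}|\le2|V_k|$. Every agent who desires an item of $V_k$ holds an item of $V_{k+1}$, so there are at most $2|V_k|$ such agents. As no item of $V_k$ is idle,
$$\sum_j\ \sum_{h\in V_k:\ j\text{ desires }h}\frac1{\deg(h)}=|V_k|.$$
Thus the inner sum is at least $1/2$ for some agent $j$.

Shift along a shortest path to $j$'s favorite item in $V_k$. If she still desires it, let her exchange her item for it. She now desires nothing in $V_k$, so $\Psi$ has fallen by at least $1/2$. No urgent item was handed over.

Each step hands over at most $\beta+1$ items. It ends an insertion, raises a grade, or lowers $\Psi$ by at least $1/2$. There are therefore at most $P+nG+O((P+n)\log n)$ steps. ∎

### 3.3 Changing the Weights

For now, suppose that $T$ and $\Delta$ are known. Fix an integer $R\ge1$ and set
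$$K=24R,\qquad D=\lceil\log\Delta\rceil+1,\qquad\delta=\frac1{D\beta K^R},\qquad H_d=2D(R-d)+1.$$
For $x>0$, let $\langle x\rangle$ be the largest integer power of $1+\delta$ that is at most $x$, and let $\langle0\rangle=0$. Each agent has at most $\kappa=O(D/\delta)$ distinct rounded item values.

A *state of depth $d$*, where $0\le d\le R$, divides a set of items into a partial allocation $B$ and a *waiting set* $W$. It gives each agent a *scale* $\rho_i\ge0$, a *weight* $\lambda_i>0$ and a *stock* $P_i\subseteq W$, subject to three conditions.

- **(S1)** The stocks are disjoint, $|P_i|=H_d$, and $\langle v_i(g)\rangle=\rho_i$ for every $g\in P_i$.
- **(S2)** Every item $g$ in $B$ or in any stock satisfies $\langle v_i(g)\rangle\le\rho_i$ for all $i$.
- **(S3)** We have $1\le\lambda_i\rho_i\le K^d$ whenever $\rho_i>0$, and $B$ is $(6d/K)$-priced for the valuations $\lambda_iv_i$.

The initial state $S_0$ has depth $0$. Its allocation is empty, its waiting set consists of $n$ stocks of dummies, and it has $\rho_i=0$ and $\lambda_i=1$.

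When an agent's scale grows a lot, her weight must fall. To keep the allocation priced, we hand out former stock items, called *coins*, giving more to agents whose weights fall less. An agent who receives fewer coins has a much larger scale than before, so the resulting envy is small on her new scale.

**Lemma 3.6.** *Let $1\le d\le R$. Given a state of depth $d-1$ and at most $T$ new items, we can compute a state of depth $d$ on all the items. Every item of the old partial allocation keeps its owner, and the waiting set grows by at most $nD^3(K^R\log T)^{O(1)}$.*

*Proof.* Primes denote the new state. Set aside $2D$ items of every stock, leaving a *shortened stock* of $H_d$ items.

*Step 1: new scales and stocks.* Let $X$ consist of the new items and the shortened stocks. Let $\sigma_i$ be agent $i$'s largest rounded value on $X$. For a set $S$ of agents, let $\mathcal N(S)$ be the set of items in $X$ that attain $\sigma_i$ for some $i\in S$. We will delete only new items from $X$, so $\sigma_i\ge\rho_i$ throughout.

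Suppose that $|\mathcal N(S)|<H_d|S|$ for some $S$, and let $S^+=\{i\in S:\sigma_i>\rho_i\}$. By (S2), $\mathcal N(S^+)$ contains no stock item. By (S1), $\mathcal N(S)$ contains the shortened stocks of the agents in $S\setminus S^+$. Hence $|\mathcal N(S^+)|<H_d|S^+|$, and in particular $S^+$ is nonempty.

Move $\mathcal N(S^+)$ from $X$ to the waiting set. This lowers $\sigma_i$ for every $i\in S^+$. Repeating the operation therefore moves at most $nH_d\kappa$ items in total.

When no such $S$ remains, put $\rho_i'=\sigma_i\ge\rho_i$. Hall's theorem gives new stocks within $X$ that satisfy (S1).

*Step 2: coins.* Write $w_i=\lambda_iv_i$. Divide the items set aside into $D$ groups, each containing two items from every old stock. By the conditions on the old state, Lemma 3.3 applies to each group with $\gamma=\delta K^{d-1}$, and $\beta\gamma\le1/(DK)$.

Thus each group $r\in\{1,\dots,D\}$ yields one coin for every agent $i$, with a price $q_i^r\in[0,1/(DK)]$. Under $w_i$, every coin is worth at most $2K^{d-1}$. If $\rho_i>0$, each of agent $i$'s own coins is worth at least $1-1/K$.

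For $0\le a\le D$, let $B_i(a)$ be $B_i$ together with $i$'s coins from the groups $r>a$. If $p$ is the old price vector, then $B(a)$ is priced for the valuations $w_i$ by
$$\pi_i(a)=p_i+\sum_{r>a}q_i^r\ \in\ \Big[0,\frac{6d-5}{K}\Big].$$

*Step 3: new weights.* Let $\Lambda=K^d$. If $\rho_i>0$, let $a_i$ be the integer with
$$1\le\Lambda^{-a_i}\lambda_i\rho_i'<\Lambda,$$
and set $\lambda_i'=\Lambda^{-a_i}\lambda_i$. Both scales are rounded positive item values, so $\rho_i'\le2\Delta\rho_i$. Hence $1\le\lambda_i\rho_i'\le\Lambda\Delta$, which gives $0\le a_i\le D$.

If $\rho_i=0$, put $a_i=D$. In this case set $\lambda_i'=1/\rho_i'$ if $\rho_i'>0$, and $\lambda_i'=1$ otherwise.

Give agent $i$ the bundle $B_i(a_i)$ and the price
$$p_i'=\Lambda^{-a_i}\pi_i(a_i)+2K^{d-1}\sum_{r=a_i+1}^{D}\Lambda^{-r}.$$
The second term is at most $(4/K)\Lambda^{-a_i}$, so
$$0\le p_i'\le\Lambda^{-a_i}\,\frac{6d-1}{K}\le\frac{\Lambda^{-a_i}}4. \tag{3}$$
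Let $e_{ij}=w_i(B_j(a_j))-w_i(B_i(a_i))$. We claim that
$$\Lambda^{-a_i}e_{ij}\le p_j'-p_i'. \tag{4}$$

If $a_i\ge a_j$, comparison with $B(a_i)$ gives
$$e_{ij}\le\pi_j(a_i)-\pi_i(a_i)+2K^{d-1}(a_i-a_j).$$
Then (4) follows from the two inequalities
$$\Lambda^{-a_i}\pi_j(a_i)\le\Lambda^{-a_j}\pi_j(a_j),\qquad(a_i-a_j)\Lambda^{-a_i}\le\sum_{r=a_j+1}^{a_i}\Lambda^{-r}.$$

If $a_i<a_j$, then $a_i<D$ and so $\rho_i>0$. Agent $i$ holds at least one more of her coins than in $B(a_j)$. Therefore
$$e_{ij}\le\frac{6d-5}{K}-\Big(1-\frac1K\Big)\le-\frac34 .$$
By (3), $\Lambda^{-a_i}e_{ij}\le-p_i'\le p_j'-p_i'$. This proves (4).

For $\rho_i>0$, inequality (4) is the price inequality for $\lambda_i'v_i$. For $\rho_i=0$, condition (S2) shows that agent $i$ values all these bundles at $0$, so (4) gives her price inequality for any weight. The allocation is therefore $((6d-1)/K)$-priced for the new weights.

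*Step 4: the remaining new items.* Consider the new items that are still in $X$ and are not in a new stock. Each is worth at most $(1+\delta)\lambda_i'\rho_i'\le2K^d$ under $\lambda_i'v_i$. Apply Lemma 3.4 to them with $U=2K^d$ and $\eta=1/K$, and add the result to the allocation. This establishes (S3).

Condition (S2) holds because the scales did not decrease and $\rho_i'$ is the largest rounded value on $X$. All unallocated items form the new waiting set. It has gained at most
$$nH_d(\kappa+1)+n(K^R\log T)^{O(1)}$$
items. Since $H_d=O(DR)$ and $\kappa=O(D^2\beta K^R)$, the lemma follows. ∎

Consequently, we can fix an integer
$$L=D^3(K^R\log T)^{O(1)}$$
such that every state obtained from $S_0$ by at most $R$ applications of Lemma 3.6 has $|W|\le n(L-1)$.

### 3.4 Upper Bound for EF1

Let $b=\lceil T^{1/R}\rceil$. In round $t$, put $t_0=0$. For $1\le d\le R$, let $t_d$ be the largest multiple of $nb^{R-d}$ that is at most $t$.

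We use layers $0,\dots,L$ and write $c_i^k$ for agent $i$'s item in layer $k$. To *push* an item, insert it into layer $0$ by Lemma 3.5, insert the ejected item into layer $1$, and continue until a dummy is ejected.

> **Algorithm 1: EF1 Algorithm for Additive Valuations**
>
> For $t=0,1,\dots,T$:
>
> 1. If $n$ divides $t$:
>    - For $d=1,\dots,R$, obtain $S_d$ from $S_{d-1}$ and the items $M_{t_{d-1},t_d}$ by Lemma 3.6. Let $B,W,\rho,\lambda$ and the prices $p$ be those of $S_R$.
>    - Let $\prec$ order the agents by nondecreasing price.
>    - In layers $1,\dots,L$, an agent with $\rho_i>0$ gives $g$ the grade $\lfloor2L\min\{v_i(g)/\rho_i,1\}\rfloor$. All other grades are $0$.
>    - Start layer $0$ with each agent's single stock item, and start the other layers with dummies.
>    - Push the other real items of $W$.
> 2. Otherwise, push $g_t$.
> 3. Output $A_i^t=B_i\cup\{c_i^0,\dots,c_i^L\}$ for every $i$.

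*Proof of Theorem 3.1.* The layers are orderly when they are started. They never contain more than $nL$ real items, so some layer always contains a dummy. Hence every push ends by layer $L$, and all real items are allocated.

*Fairness.* Every real item in layer $k+1$ was ejected from layer $k$, and values within a layer never decrease. Taking $c_j^{L+1}$ to be a dummy, we have
$$v_i(c_i^k)\ge v_i(c_j^{k+1})\qquad\text{for all }i,j\text{ and }0\le k\le L. \tag{5}$$
Fix $i\ne j$ and let
$$\Sigma=\sum_{k=0}^L\big(v_i(c_i^k)-v_i(c_j^{k+1})\big)\ge0.$$
Then
$$v_i(A_i^t)-v_i(A_j^t-c_j^0)=\Sigma-\big(v_i(B_j)-v_i(B_i)\big).$$
If $j\prec i$ or $\rho_i=0$, agent $i$ does not envy $j$ in $B$, so this quantity is nonnegative.

Now suppose that $i\prec j$ and $\rho_i>0$. By (S3),
$$v_i(B_j)-v_i(B_i)\le\frac1{4\lambda_i}\le\frac{\rho_i}4.$$
Put $f(g)=\min\{v_i(g),\rho_i\}$. Each term of $\Sigma$ is nonnegative, so replacing $v_i$ by $f$ cannot increase it. Agent $i$ started layer $0$ with her stock item, so $f(c_i^0)=\rho_i$. For $1\le k\le L$, orderliness gives $f(c_i^k)\ge f(c_j^k)-\rho_i/(2L)$. Hence
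$$\Sigma\ge f(c_i^0)+\sum_{k=1}^L\big(f(c_i^k)-f(c_j^k)\big)\ge\frac{\rho_i}2.$$
Thus $v_i(A_i^t)\ge v_i(A_j^t-c_j^0)$ in every case. If $c_j^0$ is a dummy, then $i$ does not envy $j$ at all. So $A^t$ is EF1.

*Adjustments.* Between two restarts of the layers, each layer receives at most $nL$ insertions and has $G\le2L$. By Lemma 3.5, all layers together hand over items $O(nL^2\log^2n)$ times. There are at most $T/n+1$ such periods, for a total of $O(TL^2\log^2n)$.

Next consider a round $t>0$ divisible by $n$. Let $d\ge1$ be the smallest index such that $nb^{R-d}$ divides $t$. The state $S_{d-1}$ is the same as in the previous round, and the items that it allocates keep their owners. At most
$$nL+(t-t_{d-1})\le nL+nb^{R-d+1}$$
other items exist. Each $d$ occurs at most $T/(nb^{R-d})$ times, so these rounds cost at most $T(L+Rb)$ in total.

The algorithm therefore makes $O(T(Rb+L^2\log^2n))$ adjustments. Choose
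$$R=\Big\lceil\sqrt{\log T/\log\log T}\Big\rceil .$$
Both $b$ and $K^R$ are then $2^{O(\sqrt{\log T\log\log T})}$, which gives the stated bound.

All parameters are polynomial in the input size. The computations consist of matchings, linear programs, the eating procedure and arithmetic on rationals of polynomial length, so the running time is polynomial.

*Unknown parameters.* Give the first $n$ items to distinct agents. Afterwards, maintain upper estimates of $T$ and $\log\Delta$. When an estimate is exceeded, double it until it is valid, simulate Algorithm 1 on the history, and switch to its current allocation. A switch in round $t$ costs at most $t$ adjustments. The stated bound, evaluated at the estimates, at least doubles at each switch. The total is thus within a constant factor of the bound for the final estimates. ∎

### 3.5 Arbitrary Value Ranges

Common weights were needed only to make the envy in $B$ follow a single order. They are unnecessary if a small error is allowed.

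**Theorem 3.7.** *Let $0<\varepsilon\le1$. For any number of agents with arbitrary additive valuations, a deterministic algorithm with $T(\log T/\varepsilon)^{O(1)}$ adjustments guarantees the following in every round. For all $i,j$ with $A_j\ne\emptyset$, some $g\in A_j$ satisfies*
$$v_i(A_j-g)\le v_i(A_i)+\varepsilon\max_{h\in A_i}v_i(h),$$
*where the maximum over an empty set is $0$. The running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* By doubling, we may assume that $T$ is known. All grades are $0$. Layer $0$ starts with dummies, receives every arriving item, and is never restarted. The value $\theta_i=v_i(c_i^0)$ is nondecreasing, and it bounds agent $i$'s value for every item ejected so far.

Collect the ejected real items into piles of $n$, and merge two piles whenever they have the same size. There are at most $1+\log T$ piles at any time. When a pile is formed, apply Lemma 3.4 to it with $U=1$, $\eta=\varepsilon/(1+\log T)$ and $w_i=v_i/\theta_i$, taking $w_i=0$ if $\theta_i=0$. Over all these partial allocations together, agent $i$ envies any other agent by at most $\varepsilon\theta_i$.

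The items left over from the piles, together with the ejected items not yet in a pile, number at most $nL$ for some $L=(\log T/\varepsilon)^{O(1)}$. Keep them in layers $1,\dots,L$ by pushing them from layer $1$. Restart these layers whenever the piles change. Inequality (5) still holds, so
$$v_i(A_j-c_j^0)\le v_i(A_i)+\varepsilon\theta_i,$$
which proves the guarantee.

By Lemma 3.5, layer $0$ costs $O(T\log^2n)$ adjustments and the other layers cost $O(TL^2\log^2n)$. Each item takes part in $O(\log T)$ merges. ∎

## 4 Contiguous Setting with Identical Valuations

All agents now share a monotone valuation $v$. As in [15], agent $j$ receives the $j$-th block from the left, which may be empty. An allocation of $M_t$ is thus given by cuts $0=z_0\le z_1\le\dots\le z_n=t$, with $A_j=M_{z_{j-1},z_j}$.

### 4.1 Upper Bound for EF1

We scan the line from the left with a strict threshold and from the right with a weak one, as in [13]. Each cut is the smaller of the two positions found.

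> **Algorithm 2: Contiguous EF1 Algorithm for Identical Valuations**
>
> In round $t$:
>
> 1. By dynamic programming, compute the maximum $\theta$ of $\min_jv(A_j)$ over the contiguous allocations of $M_t$.
> 2. Set $x_0=0$. For $j=1,\dots,n$, let $x_j$ be the least $r$ with $x_{j-1}\le r\le t$ and $v(M_{x_{j-1},r})>\theta$. If there is none, set $x_j=t+1$.
> 3. Set $y_n=t$. For $j=n,\dots,1$, let $y_{j-1}$ be the greatest $l$ with $0\le l\le y_j$ and $v(M_{l,y_j})\ge\theta$.
> 4. Output the cuts $z_j=\min\{x_j,y_j\}$.

Step 3 is well defined: by downward induction, $y_j$ is at least the $j$-th cut of any allocation that attains $\theta$. Moreover, $x_n=t+1$, since otherwise every agent could receive more than $\theta$. Hence $z_0=0$ and $z_n=t$.

**Theorem 4.1.** *For identical monotone valuations, Algorithm 2 is EF1 and moves each item at most $n-1$ times. It therefore makes at most $(n-1)T$ adjustments.*

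The proof uses two lemmas. The first is the offline guarantee of [13], which we prove in our notation.

**Lemma 4.2.** *Every allocation output by Algorithm 2 is EF1.*

*Proof.* If $x_j\le y_j$ for some $j\ge1$, then $v(M_{x_{j-1},y_j})>\theta$. The maximality of $y_{j-1}$ then gives $x_{j-1}\le y_{j-1}$. Since $x_0\le y_0$ and $x_n>y_n$, there is an index $k\in\{1,\dots,n\}$ such that $x_j\le y_j$ exactly when $j<k$.

- For $j<k$, block $j$ is $M_{x_{j-1},x_j}$. It is worth more than $\theta$, and at most $\theta$ without its last item.
- Block $k$ is $M_{x_{k-1},y_k}$. It contains $M_{y_{k-1},y_k}$, so it is worth at least $\theta$. Since $y_k<x_k$, it is worth exactly $\theta$.
- For $j>k$, block $j$ is $M_{y_{j-1},y_j}$. It is worth at least $\theta$. If it is nonempty, it is worth less than $\theta$ without its first item.

Thus every agent has value at least $\theta$, and every nonempty block is worth at most $\theta$ after some item is removed. ∎

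**Lemma 4.3.** *No cut moves left from one round to the next.*

*Proof.* Let primes denote round $t+1$. Adding $g_{t+1}$ to the last block shows that $\theta'\ge\theta$.

Suppose that $\theta'=\theta$. The scan from the left is unchanged on $M_t$, so $x_j'\ge x_j$ for all $j$. We also have $y_n'>y_n$. If $y_j'\ge y_j$, then $v(M_{y_{j-1},y_j'})\ge\theta$, and hence $y_{j-1}'\ge y_{j-1}$. It follows that $z_j'\ge z_j$ for all $j$.

Suppose that $\theta'>\theta$. By the proof of Lemma 4.2, every new block is worth more than $\theta$. We show by induction on $j$ that $z_j'\ge x_j$, which suffices because $x_j\ge z_j$.

The claim is clear if $j=0$ or $z_j'=t+1$. Otherwise $z_j'\le t$, and by induction $M_{x_{j-1},z_j'}$ contains the new block $j$. Its value exceeds $\theta$, so $x_j\le z_j'$. ∎

*Proof of Theorem 4.1.* Fairness is Lemma 4.2. By Lemma 4.3, the index of an item's owner never increases, so it changes at most $n-1$ times. ∎

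### 4.2 Lower Bound

**Theorem 4.4.** *Let $T\ge n$. There is an identical additive valuation for which every contiguous EF1 algorithm, with the agents in a fixed order, makes at least $(n-1)(T-n)$ adjustments.*

*Proof.* Let $v(g_t)=2^t$ and consider a round $t\ge n$. If one agent holds two of the last $n$ items, then another holds none of them. The latter has value below $2^{t-n+1}$. The former's bundle is worth at least $2^{t-n+1}$ after any single removal, which violates EF1.

Hence agent $j$ holds $g_{t-n+j}$ for every $j$. In each round $t>n$, all $n-1$ items $g_{t-n+1},\dots,g_{t-1}$ therefore change owners. ∎

## 5 Conclusion and Future Work

For any number of additive agents, almost linearly many adjustments maintain EF1 when values have $T^{o(1)}$ bits. For identical valuations on a line with a fixed order of agents, the worst-case optimum is $(n-1)T$ up to an additive $n^2$. Three questions remain.

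- Can the dependence on $\Delta$ be removed from Theorem 3.1 while keeping the bound independent of $n$? It enters only in Section 3.3, through the numbers of rounded values and coins.
- Do $O(T)$ adjustments suffice for exact EF1 with a constant independent of $n$?
- Can our noncontiguous bounds be attained while no agent's value ever decreases, as in [11, 15]?

## References

[1] G. Amanatidis, G. Giaconi, E. Markakis, and N. Protopapas. Online fair division meets reordering buffers. *NeurIPS*, 2026. arXiv:2607.01159.

[2] H. Aziz, R. Freeman, N. Shah, and R. Vaish. Best of both worlds: Ex ante and ex post fairness in resource allocation. *Operations Research*, 2024.

[3] G. Benadè, A. M. Kazachkov, A. D. Procaccia, and C.-A. Psomas. How to make envy vanish over time. *EC*, 2018.

[4] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

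[5] A. Bernstein, J. Holm, and E. Rotenberg. Online bipartite matching with amortized $O(\log^2 n)$ replacements. *Journal of the ACM*, 2019.

[6] V. Bilò, I. Caragiannis, M. Flammini, A. Igarashi, G. Monaco, D. Peters, C. Vinci, and W. S. Zwicker. Almost envy-free allocations with connected bundles. *Games and Economic Behavior*, 2022.

[7] A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory*, 2001.

[8] J. Brustle, J. Dippel, V. V. Narayan, M. Suzuki, and A. Vetta. One dollar each eliminates envy. *EC*, 2020.

[9] D. Halpern and N. Shah. Fair division with subsidy. *SAGT*, 2019.

[10] J. He, A. D. Procaccia, A. Psomas, and D. Zeng. Achieving a fairer future by changing the past. *IJCAI*, 2019.

[11] Y. Huang and N. Teh. Online fair division with upgrade recourse. arXiv:2610.16943, 2026.

[12] R. J. Lipton, E. Markakis, E. Mossel, and A. Saberi. On approximately fair allocations of indivisible goods. *EC*, 2004.

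[13] N. Misra, C. Sonar, P. R. Vaidyanathan, and R. Vaish. Equitable division of a path. arXiv:2101.09794, 2021.

[14] H. Oh, A. D. Procaccia, and W. Suksompong. Fairly allocating many goods with few queries. *SIAM Journal on Discrete Mathematics*, 2021.

[15] M. Yang. Fairly allocating (contiguous) dynamic indivisible items with few adjustments. arXiv:2209.03286, 2022.
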